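\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs,natbib}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\TFIDF}{\operatorname{TF-IDF}}
\newcommand{\TFICF}{\operatorname{TF-ICF}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\B}{\mathcal{B}}

\title{\bf TF--IDF is a valid negative log $p$-value\\ under Fisher's null hypothesis}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Term frequency--inverse document frequency (TF--IDF) has served for half a century as a default measure of how strongly a term characterizes a document. Recent work motivates it as an approximation, in idealized collections, to the negative log $p$-value of Fisher's exact test. We ask whether TF--IDF is a negative log $p$-value in its own right, and we prove that it is. If documents have equal length, then under the null hypothesis of Fisher's test the TF--IDF weight reaches $t$ with probability at most $e^{-t}$. This holds for every $t$, every collection size and every term count, with no error term. Neither factor of TF--IDF can be increased without destroying the property. For documents of arbitrary lengths, the inequality holds once the number of documents is replaced by an explicit effective number. For rare terms we also determine the best length correction up to a vanishing error. As a corollary, the TF--IDF score of a query is, up to a small adjustment, a conservative version of Fisher's combined probability statistic. Under P\'olya urn models of word burstiness TF--IDF loses its validity, and we give a closed-form discount on repeated occurrences that restores it.
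\end{abstract}

\section{Introduction}\label{sec:intro}

The \emph{term frequency--inverse document frequency} (TF--IDF) weight of \citet{Salton1973} is $k\log(d/b)$ for a term that occurs $k$ times in a document and appears in $b$ out of $d$ documents. It began as a heuristic and remains a standard tool for keyword extraction, retrieval and classification.

Many theoretical explanations of the formula have been offered \citep[see][]{Roelleke2013}. One of the newest comes from significance testing. \citet{Sheridan2025} relate TF--IDF to the negative logarithm of the one-tailed $p$-value of Fisher's exact test. Their relation requires documents of equal length and a term that occurs equally often in every document containing it. It also carries correction terms, which disappear only when each such document consists of that one term. Some restriction is unavoidable, because Fisher's $p$-value makes no use of $b$.

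This paper asks a different question. Fisher's test comes with a null hypothesis, under which the occurrences of a term are scattered at random over the collection. Is $e^{-\text{TF--IDF}}=(b/d)^k$ itself a $p$-value for that hypothesis? In other words, does a practitioner who keeps the terms with TF--IDF at least $\log(1/\alpha)$ thereby run a test of level $\alpha$? The two numbers $k$ and $b$ are both random and are computed from the same data. Moreover, $(b/d)^k$ can be smaller than Fisher's $p$-value by many orders of magnitude, so no comparison with that $p$-value can settle the matter.

Our primary contribution is an affirmative answer. For documents of equal length,
\begin{equation}\label{eq:main}
\Pr(\text{TF--IDF}\ge t)\le e^{-t}\qquad\text{for all }t>0
\end{equation}
under Fisher's null hypothesis, whatever the number of documents, their common length, and the count of the term. The inequality singles out the classical formula: IDF is the largest factor that can accompany TF in (\ref{eq:main}), and TF is the largest that can accompany IDF. We obtain (\ref{eq:main}) from a theorem that also covers arbitrary document lengths and bursty null models. Relaxing the idealized assumptions and accommodating burstiness were both proposed as future work by \citet{Sheridan2025}.

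Section~\ref{sec:background} fixes notation and describes the null models. Section~\ref{sec:related} reviews earlier work. Section~\ref{sec:results} contains the results. Three lemmas lead to Theorem~\ref{thm:valid}, which gives (\ref{eq:main}) and a version for queries as corollaries. Theorem~\ref{thm:optimal} then treats optimality, and Theorem~\ref{thm:length} treats the best length correction. Section~\ref{sec:examples} gives numerical examples, and Section~\ref{sec:conclusion} discusses limitations and open questions.

\section{Background}\label{sec:background}

This section sets up the bag-of-words notation, defines what it means for a term weight to be valid, and places Fisher's null hypothesis in a family of urn models.

\subsection{Modeling framework}

Table~\ref{tab:notation} lists our notation. It follows \citet{Sheridan2025}, except that document lengths are written $L_j$. Logarithms are natural, $x^+=\max(x,0)$, and $\log^+x=(\log x)^+$.

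\begin{table}[ht]
\centering
\begin{tabular}{ll}
Symbol & Description\\
\midrule
$d$ & Number of documents\\
$L_j\ge1$ & Length of document $j$, an integer\\
$n=\sum_j L_j$ & Length of the collection\\
$\Lambda=\max_j L_j$ & Greatest document length\\
$n_{ij}$ & Occurrences of term $i$ in document $j$\\
$n_i=\sum_j n_{ij}\ge 1$ & Occurrences of term $i$ in the collection\\
$b_i$ & Number of documents containing term $i$\\
$D_j=\sum_{\ell=1}^d\min(1,L_\ell/L_j)$ & Effective number of documents, seen from document $j$\\
\midrule
\end{tabular}
\caption{Bag-of-words notation.}\label{tab:notation}
\end{table}

The quantity $D_j$ counts each document at least as long as document $j$ in full, and each shorter document fractionally. Thus $D_j=d$ for a shortest document and $D_j=n/L_j$ for a longest one.

\subsection{Term-weighting schemes and validity}

The TF--IDF weight and its variant TF--ICF \citep{Kwok1990} are
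\[
\TFIDF(i,j)=n_{ij}\log(d/b_i),\qquad \TFICF(i,j)=n_{ij}\log(n/n_i).
\]
We call a nonnegative weight $W$ \emph{valid} under a null model if $\Pr(W\ge t)\le e^{-t}$ for all $t>0$. This is the usual requirement for $e^{-W}$ to be a $p$-value, namely $\Pr(e^{-W}\le\alpha)\le\alpha$ for all $\alpha\in(0,1)$. A nonnegative weight that never exceeds a valid weight is valid.

\subsection{Fisher's exact test and its null hypothesis}

Under \emph{Fisher's null hypothesis}, the lengths and term totals are fixed, and the $n$ words of the collection are arranged uniformly at random in its $n$ positions. The positions of term $i$ then form a uniformly random subset of size $n_i$. The count $n_{ij}$ is hypergeometric, and its upper tail probability $H_{ij}$ is the $p$-value of Fisher's exact test. This null is also the conditional law, given the term totals, of the multinomial language model. Validity under it for all totals therefore implies validity under that model.

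We embed this hypothesis in the P\'olya urn family. Fix a term and a parameter $c\in\{-1\}\cup[0,\infty)$. In model $\M_c$ the occurrences of the term are placed one at a time. If $X_\ell(s)$ of the first $s$ occurrences lie in document $\ell$, the next one goes to document $\ell$ with probability
\begin{equation}\label{eq:urn}
\frac{L_\ell+cX_\ell(s)}{n+cs}.
\end{equation}
Let $B(s)$ be the number of $\ell$ with $X_\ell(s)\ge1$. The observed data are $n_{ij}=X_j(n_i)$ and $b_i=B(n_i)$.

Model $\M_{-1}$, in which at most $n$ occurrences are placed, is Fisher's null hypothesis. Model $\M_0$ places the occurrences independently. For $c>0$, each occurrence attracts further ones, which is the phenomenon of word burstiness. The counts across documents are then Dirichlet-multinomial with parameters $L_\ell/c$.

For integers $L\ge 1$ and $x\ge0$, put $a_L(x)=\frac1{x!}\prod_{r=0}^{x-1}(L+cr)$. When $c=-1$ this is $\binom Lx$. In all cases $a_L(x)\ge0$ and
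\begin{equation}\label{eq:rec}
(x+1)\,a_L(x+1)=(L+cx)\,a_L(x).
\end{equation}
Multiplying the probabilities (\ref{eq:urn}) shows that all placement sequences with the same counts are equally likely, and that for $x_1+\dots+x_d=s$,
\begin{equation}\label{eq:law}
\Pr(X(s)=x)=\frac{A(x)}{a_n(s)},\qquad A(x)=\prod_{\ell=1}^d a_{L_\ell}(x_\ell).
\end{equation}

\section{Related work}\label{sec:related}

The idea of reading $(b_i/d)^{n_{ij}}$ as a probability is old. \citet{Amati2002} obtain TF--IDF by treating the occurrences as independent events whose probability is estimated from $b_i/d$; see also \citet{Roelleke2013}. \citet{Robertson2004} objects to derivations of this general kind because they mix an event space of documents with one of word positions. \citet{Clinchant2010} weight terms by negative log tail probabilities of bursty distributions, with $b_i/d$ inserted as a parameter. \citet{Church1995} study how IDF departs from its Poisson prediction, and \citet{Madsen2005} and \citet{Elkan2005} model burstiness with Dirichlet-multinomial distributions.

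These interpretations do not give (\ref{eq:main}). Suppose, for example, that the counts in $d\ge2$ documents are independent and geometric, with $\Pr(n_{ij}\ge k)=\theta^k$. Then $n_{ij}\log(1/\theta)$ is exactly a negative log tail probability. Yet TF--IDF, which replaces $\theta$ by $b_i/d$, is not valid when $1/d<\theta<1$. Indeed, it reaches $k\log d$ with probability at least $\theta^k(1-\theta)^{d-1}$, and this exceeds $d^{-k}$ for large $k$.

The closest work is on significance testing. \citet{Sheridan2024} find that TF--IDF and $-\log H_{ij}$ perform similarly on standard tasks. \citet{Sheridan2025} derive approximate identities linking $-\log H_{ij}$ to TF--ICF and, in idealized collections, to TF--IDF. \citet{Sarria2023} give an exact test of burstiness based on the law of $n_i$ given $b_i$, and replace it by a heuristic because of its computational cost. \citet{Ahmed2026} identify TF--IDF variants among the components of a penalized likelihood-ratio statistic, and note that their construction does not provide $p$-values. To our knowledge, no earlier work gives a finite-sample level guarantee for a threshold on the observed TF--IDF weight.

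\section{From TF--IDF to a significance test}\label{sec:results}

The event that TF--IDF reaches $t$ is a union of events $\{n_{ij}\ge k,\ b_i=b\}$, one for each $b$. A union bound that charges $e^{-t}$ to each is too wasteful. We instead bound each probability by $(b/d)^k$ times the probability of an event that concerns the urn $k-1$ steps earlier. These earlier events turn out to be disjoint.

Throughout Lemmas~\ref{lem:two}--\ref{lem:sum}, the parameter $c\in\{-1\}\cup[0,\infty)$ is fixed. We begin with a comparison between two documents.

\begin{lemma}\label{lem:two}
Let $1\le L\le R$ and $u\ge2$ be integers. Then
\begin{equation}\label{eq:two-a}
\sum_{y=1}^{u-1}y\,a_R(u-y)\,a_L(y)\le\sum_{y=1}^{u-1}(u-y)\,a_R(u-y)\,a_L(y),
\end{equation}
and for every integer $k$ with $2\le k<u$,
\begin{equation}\label{eq:two-b}
\sum_{y=1}^{u-k}y\,a_R(u-y)\,a_L(y)\le\sum_{y=1}^{u-k}(R+cy)\,a_R(u-1-y)\,a_L(y).
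\end{equation}
\end{lemma}

\begin{proof}
Write $a=a_R$. Put $\rho_y=a_L(y)/a(y)$ if $a_L(y)>0$, and $\rho_y=0$ otherwise, so that $a_L(y)=\rho_ya(y)$. By (\ref{eq:rec}) and $L\le R$, the sequence $\rho_y$ is nonnegative and nonincreasing.

For (\ref{eq:two-a}), pair the index $y$ with $u-y$. The right side minus the left side equals
\[
\sum_{1\le y<u/2}(u-2y)\,a(y)\,a(u-y)\,(\rho_y-\rho_{u-y})\ge0.
\]

For (\ref{eq:two-b}), put $z_y=y\,a(y)\,a(u-y)$ and $Y=u-k\le u-2$. By (\ref{eq:rec}) and summation by parts, the right side minus the left side equals
\[
\sum_{y=1}^{Y}\rho_y(z_{y+1}-z_y)=\rho_Y(z_{Y+1}-z_1)+\sum_{y=1}^{Y-1}(\rho_y-\rho_{y+1})(z_{y+1}-z_1).
\]
It therefore suffices to show that $z_y\ge z_1$ for $1\le y\le u-1$. This is clear if $a(u-1)=0$. Otherwise the ratios
\[
q_x=\frac{a(x+1)}{a(x)}=\frac{R+cx}{x+1}=c+\frac{R-c}{x+1}
\]
are positive for $x\le u-2$, and
\[
\frac{z_y}{z_1}=y\prod_{x=1}^{y-1}\frac{q_x}{q_{x+u-y-1}}.
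\]
If $c\le R$, then $q_x$ is nonincreasing, so every factor in the product is at least $1$. If $c>R$, then $cx/(x+1)\le q_x\le c$, so the product is at least $\prod_{x=1}^{y-1}x/(x+1)=1/y$. In both cases $z_y\ge z_1$.
\end{proof}

In the next two lemmas, document $j$ is a longest document and $R=L_j$. Under $\M_c$ we write
\[
F(s,k,b)=\Pr\big(X_j(s)\ge k,\ B(s)=b\big),
\]
and we let $\Pr^*$ denote probability conditional on the first occurrence being placed in document $j$.

\begin{lemma}\label{lem:step}
If document $j$ is longest, then
\begin{align}
F(s,1,b)&\le\frac{bR}{n}\,{\Pr}^*(B(s)=b)&&(s\ge1),\label{eq:step-a}\\
F(s,k,b)&\le\frac{bR+c(s-1)}{n+c(s-1)}\,F(s-1,k-1,b)&&(2\le k\le s).\label{eq:step-b}
\end{align}
\end{lemma}

\begin{proof}
Fix a set $S$ of $b$ documents with $j\in S$. Let $\Omega(s,k)$ be the set of count vectors $x$ with support exactly $S$, total $s$, and $x_j\ge k$. On this set, $\sum_{\ell\in S}x_\ell=s$.

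Take $\ell\in S\setminus\{j\}$. Hold fixed all coordinates other than $x_j$ and $x_\ell$, and apply (\ref{eq:two-a}) with $L=L_\ell$, $y=x_\ell$ and $u=x_j+x_\ell$. Summing over the fixed coordinates gives
\[
\sum_{x\in\Omega(s,1)}x_\ell A(x)\le\sum_{x\in\Omega(s,1)}x_jA(x).
\]
This is trivially true for $\ell=j$ as well. Adding over $\ell\in S$ yields
\[
\sum_{x\in\Omega(s,1)}A(x)\le b\sum_{x\in\Omega(s,1)}\frac{x_j}{s}A(x).
\]
Given $X(s)=x$, the first occurrence lies in document $j$ with probability $x_j/s$. Divide by $a_n(s)$ and sum over $S$. The left side becomes $F(s,1,b)$. The right side becomes $b$ times the probability that $B(s)=b$ and the first occurrence lies in document $j$. This proves (\ref{eq:step-a}).

Now let $k\ge2$. We claim that for every $\ell\in S$,
\begin{equation}\label{eq:coord}
\sum_{x\in\Omega(s,k)}x_\ell A(x)\le\sum_{x\in\Omega(s-1,k-1)}(R+cx_\ell)A(x).
\end{equation}
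For $\ell=j$, lowering $x_j$ by one maps $\Omega(s,k)$ bijectively onto $\Omega(s-1,k-1)$, and (\ref{eq:rec}) gives equality. For $\ell\ne j$, again fix the coordinates other than $x_j$ and $x_\ell$, and let their total be $s-u$. On both sides $y=x_\ell$ then runs from $1$ to $u-k$, with $x_j=u-y$ on the left and $x_j=u-1-y$ on the right. Both sums are empty if $u\le k$, and otherwise (\ref{eq:two-b}) applies. This proves the claim.

Adding (\ref{eq:coord}) over $\ell\in S$ gives
\[
s\sum_{x\in\Omega(s,k)}A(x)\le\big(bR+c(s-1)\big)\sum_{x\in\Omega(s-1,k-1)}A(x).
\]
Divide by $s\,a_n(s)=(n+c(s-1))\,a_n(s-1)$ and sum over $S$ to obtain (\ref{eq:step-b}).
\end{proof}

\begin{lemma}\label{lem:sum}
Suppose that document $j$ is longest and that $\nu\ge1$ occurrences are placed. For $1\le k\le\nu$, put
\[
p(k,b)=\frac{bR}{n}\prod_{r=1}^{k-1}\frac{bR+c^+(\nu-r)}{n+c^+(\nu-r)}.
\]
Let $\B$ be a set of positive integers $b\le n/R$, and let $\kappa:\B\to\{1,\dots,\nu\}$ be nondecreasing. Then
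\[
\sum_{b\in\B}\frac{F(\nu,\kappa(b),b)}{p(\kappa(b),b)}\le1.
\]
\end{lemma}

\begin{proof}
When $bR\le n$ and $0\le v<n$, we have $(bR-v)/(n-v)\le bR/n$. So for $b\in\B$ we may replace $c$ by $c^+$ in the factor in (\ref{eq:step-b}). Applying that inequality $k-1$ times, and then (\ref{eq:step-a}), gives
\[
F(\nu,k,b)\le p(k,b)\,{\Pr}^*\big(B(\nu-k+1)=b\big).
\]
Put $s_b=\nu-\kappa(b)+1$. The sum in the lemma is at most $\sum_{b\in\B}\Pr^*(B(s_b)=b)$.

If $b<b'$, then $s_b\ge s_{b'}$. Since the number of occupied documents never decreases, $B(s_b)\ge B(s_{b'})$. Thus $B(s_b)=b$ and $B(s_{b'})=b'$ cannot both hold. The events $\{B(s_b)=b\}$ are therefore disjoint, and their probabilities add to at most $1$.
\end{proof}

We apply the lemma through the following observation. Let $w(k,b)$ be nondecreasing in $k$ and nonincreasing in $b$, with $w(0,b)=0$. Fix $t>0$. Let $\B$ be the set of $b$ for which $w(k,b)\ge t$ for some $k\le n_i$, and let $\kappa(b)$ be the least such $k$. Then $\kappa$ is nondecreasing, $\kappa\ge1$, and
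\begin{equation}\label{eq:stair}
\Pr\big(w(n_{ij},b_i)\ge t\big)=\sum_{b\in\B}\Pr\big(n_{ij}\ge\kappa(b),\ b_i=b\big).
\end{equation}

Our main result places no condition on the collection.

\begin{theorem}\label{thm:valid}
Let $c\in\{-1\}\cup[0,\infty)$. Define
\[
W_c(i,j)=\log\frac{D_j}{b_i}+\sum_{r=1}^{n_{ij}-1}\log\frac{D_jL_j+c^+(n_i-r)}{b_iL_j+c^+(n_i-r)}
\]
if $n_{ij}\ge1$ and $b_i<D_j$, and $W_c(i,j)=0$ otherwise. For all document lengths, all $n_i$ and all $j$, the weight $W_c(i,j)$ is valid under $\M_c$. In particular,
\[
n_{ij}\log^+(D_j/b_i)
\]
is valid under Fisher's null hypothesis.
\end{theorem}

\begin{proof}
Put $R=L_j$ and $\nu=n_i$. Write $w_\nu(k,b)$ for the value of the weight when $n_{ij}=k$ and $b_i=b$. It is nondecreasing in $k$, nonincreasing in $b$, and nonincreasing in $\nu$.

Suppose first that document $j$ is longest, so that $D_jR=n$. Fix $t>0$, and take $\B$ and $\kappa$ as in (\ref{eq:stair}). Every $b\in\B$ satisfies $b<n/R$ and
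\[
p(\kappa(b),b)=e^{-w_\nu(\kappa(b),b)}\le e^{-t}.
\]
By (\ref{eq:stair}) and Lemma~\ref{lem:sum},
\[
\Pr\big(W_c(i,j)\ge t\big)=\sum_{b\in\B}F(\nu,\kappa(b),b)\le e^{-t}.
\]

In the general case, cut every document longer than $R$ into a head of length $R$ and a tail. Regard every other document as a head. Run the urn on these pieces. The probabilities (\ref{eq:urn}) add over the pieces of a document, so the document totals follow the original model.

Condition on the counts in the tails, and let $\nu'\le\nu$ be the number of occurrences in the heads. If $\nu'=0$, the weight is zero. Otherwise, by the product form (\ref{eq:law}), the head counts follow $\M_c$ with $\nu'$ occurrences and lengths $\min(L_\ell,R)$. In this truncated collection, document $j$ is longest and $D_j$ is unchanged. Let $b'\le b_i$ be the number of occupied heads. By monotonicity,
\[
W_c(i,j)=w_\nu(n_{ij},b_i)\le w_{\nu'}(n_{ij},b'),
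\]
and the right side is conditionally valid by the first case. Averaging over the tail counts completes the proof.
\end{proof}

The bound is attained. If $d\ge2$, $c\ge0$ and document $j$ is longest, then all $n_i$ occurrences fall in that document with probability $\prod_{s=0}^{n_i-1}(L_j+cs)/(n+cs)$. This is exactly $e^{-W_c(i,j)}$ at that outcome. Under Fisher's null hypothesis the same is true when $n_i=1$.

Taking $D_j=d$ answers the question posed in Section~\ref{sec:intro}.

\begin{corollary}\label{cor:tfidf}
If all documents have equal length, or more generally if document $j$ is a shortest document, then under Fisher's null hypothesis and under $\M_0$,
\[
\Pr\big(\TFIDF(i,j)\ge t\big)\le e^{-t}\qquad\text{for all }t>0.
\]
\end{corollary}

Some condition on lengths is needed for the unmodified formula. A term with $n_i=1$ falls in document $j$ with probability $L_j/n$ and then has weight $\log d$. So TF--IDF is not valid for a document of more than average length.

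In retrieval, a document is scored by adding the TF--IDF weights of the query terms. Corollary~\ref{cor:tfidf} makes this a sum of negative log $p$-values, which is the combined probability statistic of \citet{Fisher1932}. The summands are dependent, because terms compete for positions. Since Theorem~\ref{thm:valid} allows arbitrary lengths, it handles this dependence too.

\begin{corollary}\label{cor:query}
Let $Q$ be a set of $q$ terms with total count $M=\sum_{i\in Q}n_i$, and suppose that $D=D_j-M/L_j$ is positive. Under Fisher's null hypothesis,
\[
\Pr\Big(\sum_{i\in Q}n_{ij}\log^+(D/b_i)\ge t\Big)\le\Pr\big(\chi^2_{2q}\ge2t\big)\qquad\text{for all }t>0.
\]
For documents of equal length, $D=d\,(1-M/n)$.
\end{corollary}

\begin{proof}
Reveal the positions of the query terms one term at a time. Given the earlier terms, the next term follows Fisher's null hypothesis on the free positions. Let $L'_\ell$ be the number of free positions in document $\ell$, and discard documents with none. If $L'_j=0$, the next summand is zero. Otherwise the effective number of documents is
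\[
\sum_\ell\min\Big(1,\frac{L'_\ell}{L'_j}\Big)\ge\sum_\ell\min\Big(1,\frac{L'_\ell}{L_j}\Big)\ge D_j-\sum_\ell\frac{L_\ell-L'_\ell}{L_j}\ge D.
\]
By Theorem~\ref{thm:valid}, each summand is therefore valid conditionally on the earlier terms. That is, it is conditionally stochastically no larger than a standard exponential variable. By induction, the sum is stochastically no larger than a sum of $q$ independent standard exponential variables, which has the law of $\chi^2_{2q}/2$.
\end{proof}

We next show that validity singles out the classical formula. Fix $d\ge2$. Call a weight \emph{universally valid} if it is valid under Fisher's null hypothesis for every common document length $L$ and every $n_i$.

\begin{theorem}\label{thm:optimal}
Consider collections of $d\ge2$ documents of equal length. Let $f$ and $g$ be nonnegative functions with $f(0)=0$.
\begin{enumerate}
\item[(a)] The weight $n_{ij}\,g(b_i)$ is universally valid if and only if $g(b)\le\log(d/b)$ for all $1\le b\le d$.
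\item[(b)] The weight $f(n_{ij})\log(d/b_i)$ is universally valid if and only if $f(k)\le k$ for all $k\ge1$.
\item[(c)] No positive multiple of TF--ICF is universally valid.
\item[(d)] If $c>0$ and $n_i\ge2$, then TF--IDF is not valid under $\M_c$.
\end{enumerate}
\end{theorem}

\begin{proof}
Sufficiency in (a) and (b) follows from Corollary~\ref{cor:tfidf}.

For necessity in (a), take $L=1$ and $n_i=b$. The weight equals $g(b)$ with probability at least $b/d$, so validity requires $b/d\le e^{-g(b)}$.

For necessity in (b), take $n_i=k$. The event $n_{ij}=k$ gives weight $f(k)\log d$. Its probability is $\binom Lk/\binom{dL}k$, which tends to $d^{-k}$ as $L\to\infty$. Validity therefore requires $d^{-k}\le d^{-f(k)}$.

For (c), take $n_i=1$. With probability $1/d$, TF--ICF equals $\log(dL)$, which is unbounded in $L$.

For (d), the event $n_{ij}=n_i$ gives weight $n_i\log d$ and has probability
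\[
\prod_{s=0}^{n_i-1}\frac{L+cs}{dL+cs}>d^{-n_i}.\qedhere
\]
\end{proof}

Thus binary TF and the logarithmic factor $1+\log n_{ij}$ give valid weights when paired with IDF, whereas the common variant $\log(d/b_i)+1$ of IDF does not when paired with TF.

Theorem~\ref{thm:valid} penalizes long documents but never rewards short ones. Our last result finds the right adjustment in both directions for rare terms. Put
\[
\varepsilon(b)=b\Lambda/n.
\]

\begin{theorem}\label{thm:length}
Fix arbitrary document lengths and a document $j$.
\begin{enumerate}
\item[(a)] Define
\[
V(i,j)=\Big(n_{ij}\log\frac{n}{L_jb_i}+\log\big(1-3\varepsilon(b_i)\big)\Big)^+
\]
if $\varepsilon(b_i)<1/3$, and $V(i,j)=0$ otherwise. Then $V(i,j)$ is valid under Fisher's null hypothesis for every $n_i$.
\item[(b)] Let $g$ be nonnegative and nonincreasing. If $n_{ij}\,g(b_i)$ is valid under Fisher's null hypothesis for every $n_i$, then for $1\le b\le d$,
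\[
g(b)\le\log\frac{n}{L_jb}+\log\big(1+\varepsilon(b)\big).
\]
\end{enumerate}
\end{theorem}

\begin{proof}
(a) The idea is to lengthen document $j$ by merging it with a few randomly chosen documents, which usually do not contain the term.

Put $R=L_j$ and $\nu=n_i$. The weight has the monotonicity needed for (\ref{eq:stair}). Fix $t>0$ and take the corresponding $\B$ and $\kappa$. Every $b\in\B$ satisfies $3b\Lambda<n$, so we may assume that $n>3\Lambda$.

Arrange the $n-R$ positions outside document $j$ on a circle, keeping each document contiguous. Independently of the data, choose uniformly an arc of $\Lambda-R$ consecutive positions. Let $G$ be the set of documents that meet the arc, so that $G$ is empty if $R=\Lambda$. Any given document other than $j$ belongs to $G$ with probability at most
\[
\frac{2\Lambda-R}{n-R}\le\frac{2\Lambda}{n}.
\]
Let $E$ be the event that no document of $G$ contains the term. For $k\ge1$, a union bound over the $b-1$ other occupied documents gives
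\begin{equation}\label{eq:avoid}
\Pr(n_{ij}\ge k,\ b_i=b,\ E)\ge\big(1-3\varepsilon(b)\big)\Pr(n_{ij}\ge k,\ b_i=b).
\end{equation}

Now fix $G$, and merge document $j$ with the documents in $G$. The merged document has length $R'$ with $\Lambda\le R'\le3\Lambda$, so it is longest in the new collection. Let $F'$ denote the function $F$ for this document and this collection. On $E$, merging changes neither $n_{ij}$ nor $b_i$. Given the counts in the new collection, with $x\ge k$ occurrences in the merged document, $E$ has probability
\[
\binom Rx\Big/\binom{R'}x\le(R/R')^x\le(R/R')^k.
\]
Hence
\[
\Pr(n_{ij}\ge k,\ b_i=b,\ E\mid G)\le(R/R')^k\,F'(\nu,k,b).
\]
Every $b\in\B$ satisfies $b\le n/R'$. So Lemma~\ref{lem:sum} applies to the new collection, with $p(k,b)=(bR'/n)^k$, and gives
\[
\sum_{b\in\B}\Big(\frac n{bR}\Big)^{\kappa(b)}\Pr\big(n_{ij}\ge\kappa(b),\ b_i=b,\ E\mid G\big)\le1.
\]
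Average over $G$ and use (\ref{eq:avoid}) to get
\[
\sum_{b\in\B}\big(1-3\varepsilon(b)\big)\Big(\frac n{bR}\Big)^{\kappa(b)}\Pr\big(n_{ij}\ge\kappa(b),\ b_i=b\big)\le1.
\]
By the definition of $\kappa$, each coefficient in front of a probability is at least $e^t$. The claim follows from (\ref{eq:stair}).

(b) Take $n_i=b$ and put $\omega=L_j/n$. Since $b_i\le b$, the weight is at least $g(b)$ whenever $n_{ij}\ge1$. Validity therefore requires
\[
e^{-g(b)}\ge\Pr(n_{ij}\ge1)\ge1-(1-\omega)^b\ge\frac{b\omega}{1+b\omega}.
\]
The last step uses $(1-\omega)^b\le e^{-b\omega}\le1/(1+b\omega)$. As $b\omega\le\varepsilon(b)$, the result follows.
\end{proof}

We close with an interpretation of the two corrections. By Theorem~\ref{thm:length}(a), the factor $g(b)=\log^+\big((1-3\varepsilon(b))\,n/(L_jb)\big)$, taken to be zero when $\varepsilon(b)\ge1/3$, gives a valid weight. Together with part (b), this shows that the best factor for a rare term is
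\[
\log\frac d{b}+\log\frac{\bar L}{L_j}+O\big(\varepsilon(b)\big),\qquad\bar L=n/d.
\]
Document length thus enters as an additive shift of IDF.

Burstiness enters through $W_c$. For documents of equal length and $c>0$, the first occurrence of a term earns the full IDF, and each repeat earns less. The weight equals TF--IDF at $c=0$ and tends, as $c\to\infty$, to IDF times the indicator that the term is present. The raw and binary versions of TF--IDF are therefore the two ends of one family of valid tests.

\section{Numerical examples}\label{sec:examples}

We first enumerate a case exactly. Take $d=100$ documents of length $100$ and a term with $n_i=3$. There are $\binom{10{,}000}{3}=166{,}616{,}670{,}000$ equally likely placements. Table~\ref{tab:exact} lists the outcomes with positive weight. The numbers of placements are, in order, $\binom{100}3$, $9900\binom{100}2$, $9900\binom{100}2$ and $10^6\binom{99}2$.

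\begin{table}[ht]
\centering\small
\begin{tabular}{crrrrr}
$(n_{ij},b_i)$ & Placements & Exact tail & $e^{-\TFIDF}$ & $H_{ij}$ & $e^{-\TFICF}$\\
\midrule
$(3,1)$ & 161,700 & $9.70\times10^{-7}$ & $1\times10^{-6}$ & $9.70\times10^{-7}$ & $2.7\times10^{-11}$\\
$(2,2)$ & 49,005,000 & $2.95\times10^{-4}$ & $4\times10^{-4}$ & $2.95\times10^{-4}$ & $9\times10^{-8}$\\
$(1,2)$ & 49,005,000 & $5.89\times10^{-4}$ & $2\times10^{-2}$ & $2.97\times10^{-2}$ & $3\times10^{-4}$\\
$(1,3)$ & 4,851,000,000 & $2.97\times10^{-2}$ & $3\times10^{-2}$ & $2.97\times10^{-2}$ & $3\times10^{-4}$\\
\midrule
\end{tabular}
\caption{The exact tail is the null probability of a TF--IDF weight at least as large as the one in that row.}\label{tab:exact}
\end{table}

In every row $e^{-\TFIDF}$ exceeds the exact tail, as Corollary~\ref{cor:tfidf} requires. In the first and last rows it does so by about $3\%$ and $1\%$. In the third row it is smaller than Fisher's $p$-value. The last column shows how far TF--ICF is from being valid.

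Next consider an example of \citet{Sheridan2025}, with $d=100$ documents of length $100$, $n_i=200$, $n_{ij}=25$ and $b_i=8$. They report $-\log H_{ij}=46.77$ and a TF--IDF weight of $63.14$, and treat the difference as approximation error. By Corollary~\ref{cor:tfidf}, $e^{-63.14}$ is a legitimate $p$-value, and it is more than $10^7$ times smaller than Fisher's. TF--IDF uses the fact that the other $175$ occurrences lie in only seven documents, which the $2\times2$ table discards. Under the bursty null $\M_{100}$, Theorem~\ref{thm:valid} gives the more cautious weight
\[
W_{100}=\log12.5+\sum_{r=1}^{24}\log\frac{300-r}{208-r}\approx11.8.
\]

Finally, take $10^5$ documents with mean length $200$ and greatest length $2000$, and let $b=10$. Then $\varepsilon(b)=10^{-3}$. For every document, Theorem~\ref{thm:length} places the best valid value of $g(10)$ between $\log(n/(10L_j))-0.0031$ and $\log(n/(10L_j))+0.001$.

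\section{Conclusion}\label{sec:conclusion}

We have shown that, for documents of equal length, a threshold on TF--IDF is a finite-sample significance test of Fisher's null hypothesis. Neither factor of the formula can be enlarged. Explicit modifications extend the guarantee to arbitrary lengths, to queries, and to bursty null models.

Three limitations should be kept in mind. First, the null hypothesis concerns the term across the whole collection. A large weight may partly reflect clustering in other documents, as in the second example. Second, the test can be quite conservative, as the third row of Table~\ref{tab:exact} shows. Our optimality results concern weights of product form, and they say nothing about power against particular alternatives. Third, the guarantee for $W_c$ treats $c$ as given. It does not cover a value estimated from the same term.

One question left open is the exact length correction for common terms. Let $\pi_j(b)$ be the probability that document $j$ is among the first $b$ documents drawn without replacement with probabilities proportional to length. This is an inclusion probability for the Wallenius distribution, and it equals $b/d$ when lengths are equal. We do not know whether $n_{ij}\log(1/\pi_j(b_i))$ is always valid. A second question is whether the weights of one term in different documents are dependent in a way that permits false discovery rate control without further adjustment.

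\end{document}
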